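# A Multiobjective Trust-Region Method that Reaches Minimax Critical Points with Õ(p + p^{2/5}ε^{-2}) Jacobian–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust-region method of Villacorta, Oliveira and Soubeyran decreases the maximum $\phi$ of $p$ objectives and drives a Pareto criticality measure to zero. It uses all $p$ gradients at every iterate, which gives a bound of $O(p\varepsilon^{-2})$ gradients for accuracy $\varepsilon$. We give a new step calculation for this method. For objectives with Lipschitz gradients, $\phi$ bounded below and bounded model Hessians, a stronger measure, which vanishes only at Clarke critical points of $\phi$, converges to zero. It falls below a prescribed $\varepsilon$ after $p+O((p\log p)^{2/5}\varepsilon^{-2})$ evaluations of the objective vector and of products of its Jacobian, or the transpose, with a vector. No bound on the gradients is assumed. For this measure, in large dimension, we prove that no deterministic algorithm can improve the count by more than a factor $O(\log p)$. Only evaluations are counted, not arithmetic operations.

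## 1 Introduction

This work strengthens the convergence theorem of Villacorta, Oliveira and Soubeyran [1]. We obtain a stronger kind of criticality from less derivative information, and we determine how much information is necessary.

We first review what is known. Given $F=(F_1,\dots,F_p):\mathbb R^n\to\mathbb R^p$, the method of [1] applies the trust-region mechanism [2] to $\phi=\max_iF_i$. Suppose that the Hessians of the objectives and of the models are bounded, that $\phi$ is bounded below, and that the steps give a Cauchy-type decrease. Then [1, Theorem 6.1] states that $\omega(x^k)\to0$, where $\omega$ is the marginal function of Fliege and Svaiter [3]. Grapiglia, Yuan and Yuan [4] added an $O(\varepsilon^{-2})$ iteration bound, and Garmanjani [5] studied the convex case. The order $\varepsilon^{-2}$ is optimal for first-order methods [6, 7]. Each iteration uses the whole Jacobian, so the resulting bound is $O(p\varepsilon^{-2})$ gradients.

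If any Pareto critical point is acceptable, the factor $p$ can be avoided; see Oliveira and Takahashi [8] and, for stochastic problems, Xu et al. [9]. That goal is weak, because a stationary point of a single objective already meets it. A method that decreases $\phi$ should find a critical point of $\phi$. Methods for composite problems do so [10, 11, 12], again with $O(\varepsilon^{-2})$ whole Jacobians. Methods based on Jacobian–vector products have bounds of order $\varepsilon^{-3}$, up to logarithms, with constants that depend on the size of the gradients [12, 13]. The distinction matters because automatic differentiation delivers one product for a small multiple of the cost of $F$, whereas the Jacobian may require $\min\{p,n\}$ products [14].

Let $L$ be a Lipschitz constant of the gradients, and put $N=L(\phi(x^0)-\inf\phi)/\varepsilon^2$ and $\ell=1+\ln p$. For $p$ and $N$ above absolute constants and $n$ large, we show that the deterministic worst-case number of evaluations needed to find an $\varepsilon$-critical point of $\phi$ lies between constant multiples of

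$$\frac p\ell+\Big(\frac p\ell\Big)^{2/5}N\qquad\text{and}\qquad p+(p\ell)^{2/5}N .$$

The upper bound is attained by the algorithm of [1] with a new step calculation, and the conclusion $\omega(x^k)\to0$ is retained. To our knowledge, the previous bounds in terms of $p$ and $N$ alone were $\Omega(N)$ and $O(pN)$.

The closest techniques come from matrix games. Karmarkar, O'Carroll and Sidford [15, 16] solve ball–simplex games with $\tilde O(\varepsilon^{-2/3})$ products, and Kornowski and Shamir [17] prove a matching lower bound. The exponent $2/3$, and the idea of learning the matrix while solving the game, come from these papers. We need a version with an affine term, whose cost depends only on the distance to a known matrix of arbitrary size, and we give a short direct proof. Reusing old derivatives is also an established idea, see e.g. [18]. The main new difficulty in the lower bound is that the same $p$ objectives must become hard again many times, while one product may probe many future subproblems at once.

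The paper is organized as follows. Section 2 introduces the criticality measure and the cost model, and Section 3 states the algorithm. Section 4 develops the step calculation, and Section 5 estimates the decrease it gives. Section 6 proves convergence and the upper bound. Section 7 proves the lower bound, and Section 8 concludes.

## 2 Preliminaries

Let $I=\{1,\dots,p\}$, let $\Lambda$ be the unit simplex of $\mathbb R^p$, and let $\mathbf 1$ be the vector of ones. We write $J(x)$ for the Jacobian of $F$ and $E_i$ for row $i$ of a matrix $E$. Norms are Euclidean unless indicated, and $\ell=1+\ln p$ throughout.

**Assumption 1.** *Each $F_i$ is differentiable and $\nabla F_i$ is Lipschitz continuous with constant $L$.*

**Assumption 2.** *$\Gamma:=\phi(x^0)-\inf\phi$ is finite.*

Both hold in the setting of [1]; see Assumption 2 and Remark 2.2 there.

**Definition 2.1.** *One* oracle call *takes $(x,\lambda,d)\in\mathbb R^n\times\mathbb R^p\times\mathbb R^n$ and returns $F(x)$, $J(x)^T\lambda$ and $J(x)d$.*

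In particular, $p$ calls give $J(x)$. For $\nu\ge0$ define

$$\omega_\nu(x):=\min_{\lambda\in\Lambda}\Big(\|J(x)^T\lambda\|^2+2\nu\big[\phi(x)-\langle\lambda,F(x)\rangle\big]\Big)^{1/2}.\tag{1}$$

By the minimax theorem, $\omega_0$ is the marginal function $\omega(x)=-\min_{\|d\|\le1}\max_i\langle\nabla F_i(x),d\rangle$ of [1]. For $\nu>0$, (1) is a rescaled form of the classical optimality function of minimax problems [19].

For fixed $x$ and $\nu>0$, put $A=J(x)$ and $z=\nu(F(x)-\phi(x)\mathbf 1)$, and define

$$\Psi(s):=\max_{i\in I}(z+As)_i+\tfrac12\|s\|^2,\qquad D(\lambda):=\langle\lambda,z\rangle-\tfrac12\|A^T\lambda\|^2 .\tag{2}$$

**Lemma 2.1.** *Let $\nu>0$ and let Assumption 1 hold.*

*i) $\omega_\nu$ is continuous, $\omega\le\omega_\nu$, and $\omega_\nu(x)=0$ if and only if $0$ belongs to the Clarke subdifferential $\partial_\circ\phi(x)$.*

*ii) $\Psi(0)=0$ and $\min\Psi=\max_\Lambda D=-\frac12\omega_\nu(x)^2$.*

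*iii) For all $x,x'$,*
$$\omega_\nu(x)^2\le\big(\omega_\nu(x')+(L+\nu)\|x-x'\|\big)^2+2\nu\big(\phi(x)-\phi(x')\big).$$

*Proof.* The bracket in (1) is nonnegative, and it vanishes exactly when $\lambda$ is supported on the active indices. The set $\partial_\circ\phi(x)$ is the convex hull of the active gradients, and $\Lambda$ is compact. This gives i). Item ii) is the minimax theorem for $\langle\lambda,z+As\rangle+\frac12\|s\|^2$.

For iii), let $\lambda$ attain (1) at $x'$ and put $r=\|x-x'\|$. Then $\|J(x')^T\lambda\|\le\omega_\nu(x')$, and

$$\|J(x)^T\lambda\|\le\|J(x')^T\lambda\|+Lr,\qquad \langle\lambda,F(x')-F(x)\rangle\le r\,\omega_\nu(x')+\tfrac L2r^2 .$$

Using this $\lambda$ in (1) at $x$ gives the claim. □

**Remark 2.1.** For $F(x)=((x-1)^2,(x+1)^2)$, the function $\omega$ vanishes on $[-1,1]$, whereas $\omega_\nu$ vanishes only at $0$.

**Remark 2.2.** The measure $\omega_L$ is closely related to the one used in [12, 13]. Let $\hat x$ minimize the $L$-strongly convex function $\phi+L\|\cdot-x\|^2$, so that $e(x):=2L\|x-\hat x\|$ is the norm of the gradient of the Moreau envelope. The minimum value is at least $\phi(x)-\omega_L(x)^2/(2L)$, whence $e(x)\le2\omega_L(x)$. Conversely, $2L(x-\hat x)\in\partial_\circ\phi(\hat x)$ gives $\omega_L(\hat x)\le e(x)$. Thus both of our complexity bounds also apply to $e$.

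## 3 A Trust-Region Method

We keep the model of [1],

$$m_k(d):=\max_{i\in I}\{F_i(x^k)+\langle\nabla F_i(x^k),d\rangle\}+\tfrac12\langle d,H_kd\rangle ,$$

and the requirement that the symmetric matrices $H_k$ be bounded.

**Assumption 3.** *$\|H_k\|\le\nu$ for all $k$, where $\nu>0$ is a parameter of the algorithm.*

We call $s$ *admissible at $x$* if $\Psi(s)\le-\frac14\omega_\nu(x)^2$. By Lemma 2.1 ii), the minimizer of $\Psi$ is admissible.

**TRMP Algorithm with a stored Jacobian.**

**Step 0.** *Data:* $0<\eta_1\le\eta_2<1$, $\ 0<\gamma_1\le\gamma_2<1\le\gamma_3$, $\ \nu>0$, $\ \varepsilon>0$.

**Step 1.** *INITIALIZATION:* Choose $x^0$, $H_0$ and $\Delta_0>0$. Put $k=0$.

**Step 2.** *STEP CALCULATION:* Obtain $s^k$ admissible at $x^k$ by the rule at the end of Section 4. If $s^k=0$, stop. Otherwise put
$$d_k=\tau_ks^k/\nu,\qquad\tau_k=\min\{1,\nu\Delta_k/\|s^k\|\}.$$

**Step 3.** *ACCEPTANCE:* Let
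$$\rho_k=\frac{\phi(x^k)-\phi(x^k+d_k)}{m_k(0)-m_k(d_k)} .$$
If $\rho_k\ge\eta_1$, the iteration is *successful* and $x^{k+1}=x^k+d_k$. Otherwise $x^{k+1}=x^k$.

**Step 4.** *UPDATE:* Choose
$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\gamma_3\Delta_k],&\rho_k\ge\eta_2,\\ [\gamma_2\Delta_k,\Delta_k],&\eta_1\le\rho_k<\eta_2,\\ [\gamma_1\Delta_k,\gamma_2\Delta_k],&\rho_k<\eta_1.\end{cases}$$
Choose $H_{k+1}$, increase $k$ by one and return to Step 2.

The algorithm does not use $L$ or $\Gamma$. The tolerance $\varepsilon$ enters only the step calculation. The cap $\gamma_3$, which [1] does not impose, is needed only to count unsuccessful iterations. If the algorithm stops, then $\omega_\nu(x^k)=0$, and we regard the sequence as constant from then on.

## 4 Approximate Local Solutions from an Outdated Jacobian

Fix $x$, use the notation (2), and write $\omega_\nu=\omega_\nu(x)$. The vector $z$ and an approximation $B$ of $A$ are known, while $A$ is available through oracle calls. For $\bar s\in\mathbb R^n$ and $\bar\lambda\in\Lambda$, put $\operatorname{gap}:=\Psi(\bar s)-D(\bar\lambda)\ge0$ and consider the test

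$$\Psi(\bar s)\le\tfrac12D(\bar\lambda).\tag{3}$$

Since $D(\bar\lambda)\le-\frac12\omega_\nu^2$, the test implies that $\bar s$ is admissible. For the same reason, it holds whenever $\operatorname{gap}\le\frac14\omega_\nu^2$.

The procedure below combines an entropic extragradient step [20], acceleration by increasing weights [21], and Broyden-type corrections of $B$ [22]. The remaining ingredient is step (e). It keeps the multipliers below one nondecreasing vector $w$, and the growth of $w$ is paid for by the potential used in the proof. We write $\mathrm{KL}(\mu\|\lambda)=\sum_i\mu_i\ln(\mu_i/\lambda_i)$.

**Procedure $\mathcal P(M)$**, for an integer $M\ge1$. Put

$$G=\frac\varepsilon\ell\Big(\frac M{12}\Big)^{3/2},\qquad\beta=\frac\ell M,\qquad\kappa=24G^2\beta .$$

Start with $S=1/(24G^2)$ and $\lambda=w=\mathbf 1/p$. Let $(\bar s,\bar\lambda)$ be an optimal primal–dual pair for (2) with $B$ in place of $A$. Throughout, $g:=A^T\bar\lambda$ and $E:=A-B$. Repeat the following *pass*.

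(a) If (3) holds, return $\bar s$. Otherwise, if $6M$ passes have been completed, report failure.

(b) For $\alpha\ge0$, define $(s,\mu)\in\mathbb R^n\times\Lambda$ by
$$s=-\frac{Sg+\alpha[A^T\lambda+B^T(\mu-\lambda)]}{S+\alpha},\qquad \mu_i\propto\lambda_i\exp\big(\alpha[z-Ag+B(s+g)]_i\big),\tag{4}$$
and put $R=\mathrm{KL}(\mu\|\lambda)+\frac S2\|s+g\|^2$. Take $\alpha=\sqrt{S/\kappa}$ if this gives $R\le\beta$ (a *full* pass). Otherwise take $\alpha\in\,]0,\sqrt{S/\kappa}[$ with $R=\beta$ (a *short* pass).

(c) Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{s+g,\ E^T(\mu-\lambda)\}$. Replace $B$ by $B+E\Pi$.

(d) Replace $S,\bar s,\bar\lambda,\lambda$ by
$$S^+=S+\alpha,\quad\bar s^+=\frac{S\bar s+\alpha s}{S^+},\quad\bar\lambda^+=\frac{S\bar\lambda+\alpha\mu}{S^+},\quad\lambda_i^+\propto\lambda_ie^{\alpha(z+As)_i}\quad(\lambda^+\in\Lambda).$$

(e) While $\lambda_j>w_j$ for some $j$: halve $\lambda_j$, double $w_j$, and renormalize $\lambda$.

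The procedure is well defined. System (4) characterizes the maximizer over $\Lambda$ of the strictly concave function

$$\mu\mapsto\alpha\langle\mu,z-Eg\rangle-\frac{\|Sg+\alpha A^T\lambda+\alpha B^T(\mu-\lambda)\|^2}{2(S+\alpha)}-\mathrm{KL}(\mu\|\lambda).$$

Hence $R$ is continuous in $\alpha$. It vanishes at $\alpha=0$, so the choice in (b) is possible. Step (e) is finite, because $w_j$ is doubled only when $w_j<1$. At the start of every pass, $0<\lambda_i\le w_i<2$ for all $i$.

The initialization takes one oracle call, for $A\bar s$ and $g$. A pass takes three: one for $A^T\lambda$ and $Ag$, one for $A^T\mu$ and $As$, and one for $AE^T(\mu-\lambda)$. The search for $\alpha$ needs no further call, and $g$ and $A\bar s$ are updated by linearity. So $\mathcal P(M)$ makes at most $19M$ calls.

**Lemma 4.1.** *Suppose that initially $\|E_i\|\le G$ for all $i$. Let $S_0$ and $\operatorname{gap}_0$ be the initial values. After any number of passes,*

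$$S\cdot\operatorname{gap}+\frac12\sum_{\text{passes}}R\ \le\ S_0\operatorname{gap}_0+2\ln p+1 .$$

*Proof.* For $i\in I$ define

$$\Phi_i:=S\Big[(z+A\bar s)_i+\tfrac12\|\bar s\|^2-D(\bar\lambda)\Big]-\ln(\lambda_iw_i).$$

Initially $\max_i\Phi_i=S_0\operatorname{gap}_0+2\ln p$, and at all times $\max_i\Phi_i\ge S\cdot\operatorname{gap}-\ln2$.

We first estimate the change caused by (d). In this estimate $B$ and $E$ have their values from before (c). The identity $D(\bar\lambda)+\frac12\|s+g\|^2=\langle\bar\lambda,z+As\rangle+\frac12\|s\|^2$, used before and after the update, gives

$$S^+D(\bar\lambda^+)-SD(\bar\lambda)=\alpha\Big[\langle\mu,z+As\rangle+\tfrac12\|s\|^2\Big]+\frac S2\|s+g\|^2-\frac{S^+}2\|s+g^+\|^2 .$$

By (4), $s+g^+=(\alpha/S^+)E^T(\mu-\lambda)$. With $u:=\alpha E(s+g)$, the second relation in (4) yields

$$\ln\sum_j\lambda_je^{\alpha(z+As)_j}-\alpha\langle\mu,z+As\rangle=-\mathrm{KL}(\mu\|\lambda)+\ln\sum_j\mu_je^{u_j}-\langle\mu,u\rangle .$$

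We combine these identities with the convexity of $\|\cdot\|^2$ and with $\alpha^2\le S/\kappa$, and obtain

$$\Phi_i^+-\Phi_i\le-R+\Big[\ln\sum_j\mu_je^{u_j}-\langle\mu,u\rangle\Big]+\frac1{2\kappa}\|E^T(\mu-\lambda)\|^2 .\tag{5}$$

Put $q_j=\|\Pi E_j\|^2$. Step (c) decreases $\|E_j\|^2$ by exactly $q_j$. Therefore

$$\sum_{\text{passes}}q_j\le G^2\qquad(j\in I).\tag{6}$$

Let $R'=\frac S2\|s+g\|^2$. Then $u_j^2\le2q_jR'/\kappa\le2G^2\beta/\kappa<1$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the bracket in (5) is at most $(2R'/\kappa)\langle\mu,q\rangle$.

Next, $\mathrm{KL}(\mu\|\lambda)=\sum_jh(\mu_j,\lambda_j)$ with $h(a,b)=a\ln(a/b)-a+b$, and

$$(a-b)^2\le2(a+b)h(a,b),\qquad a\le2b+h(a,b).$$

The first inequality follows from $\partial_a^2h=1/a$. The second follows from $\max_a(a-h(a,b))=(e-1)b$. As $E^T(\mu-\lambda)=\sum_j(\mu_j-\lambda_j)\Pi E_j$, the first inequality and Cauchy–Schwarz give

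$$\|E^T(\mu-\lambda)\|^2\le2\,\mathrm{KL}(\mu\|\lambda)\,\langle\mu+\lambda,q\rangle .$$

The second gives $\langle\mu+\lambda,q\rangle\le3\langle w,q\rangle+G^2\beta$. Using $R\le\beta$, we conclude from (5) that

$$\Phi_i^+-\Phi_i\le-R+\frac{2R}\kappa\big(3\langle w,q\rangle+G^2\beta\big)\le-\frac{11}{12}R+\frac{\langle w,q\rangle}{4G^2}.$$

By (6) and the monotonicity of $w$, the last terms add up to at most $\|w\|_1/4$, where $w$ has its current value.

Finally, one operation in (e) divides every product $\lambda_iw_i$ by $1-\lambda_j/2$. It therefore decreases every $\Phi_i$ by at least $\lambda_j/2\ge w_j/2$, while it increases $\|w\|_1$ by $w_j$. All these operations together decrease $\Phi_i$ by at least $(\|w\|_1-1)/2$.

Since $\|w\|_1\ge1$, the total change of $\Phi_i$ is at most $\frac14-\frac12\sum R$. The lemma follows from $\frac14+\ln2<1$. □

**Proposition 4.1.** *Suppose that $\omega_\nu(x)\ge\varepsilon$ and that the initial matrix $B$ satisfies*
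$$M\ge12\Big(\frac\ell\varepsilon\max_{i\in I}\|A_i-B_i\|\Big)^{2/3}.$$
*Then $\mathcal P(M)$ returns an admissible vector.*

*Proof.* The hypothesis says that initially $\|E_i\|\le G$ for all $i$. The initial pair satisfies $\bar s=-B^T\bar\lambda$ and $\max_i(z+B\bar s)_i=\langle\bar\lambda,z+B\bar s\rangle$. Since $z$ has no positive entry,

$$\|\bar s\|^2\le\min_{\lambda\in\Lambda}\big(\|B^T\lambda\|^2-2\langle\lambda,z\rangle\big)\le(\omega_\nu+G)^2 .$$

Consequently

$$\operatorname{gap}_0=\max_i(z+A\bar s)_i-\langle\bar\lambda,z+A\bar s\rangle+\tfrac12\|E^T\bar\lambda\|^2\le2G\omega_\nu+\tfrac52G^2 .$$

If $\omega_\nu\ge10G$, this is less than $\frac14\omega_\nu^2$, and (3) holds at once. Otherwise $S_0\operatorname{gap}_0\le1$, and Lemma 4.1 gives $S\cdot\operatorname{gap}+\frac12\sum R\le2\ell$.

Suppose that $6M$ passes are completed. At most $4\ell/\beta=4M$ of them are short, so at least $2M$ are full. The number $t=\kappa S$ starts at $\beta\ge1/M$ and never decreases, and a full pass replaces it by $t+\sqrt t$. It at least doubles in a full pass while $t\le1$, so $t\ge1$ after $M$ full passes. Each later full pass increases $\sqrt t$ by at least $1/3$. Hence finally $\kappa S\ge M^2/9$, and

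$$\operatorname{gap}\le\frac{18\ell\kappa}{M^2}=\frac{432\,G^2\ell^2}{M^3}=\frac{\varepsilon^2}4\le\frac{\omega_\nu^2}4 .$$

Thus (3) holds. □

**The rule for Step 2.** The algorithm keeps a stored Jacobian and a counter. To *refresh* means to evaluate and store $J(x^k)$, reset the counter to zero, and take for $s^k$ the minimizer of $\Psi$.

- At $k=0$, refresh.
- After an unsuccessful iteration, keep $s^k=s^{k-1}$.
- At a new iterate, run $\mathcal P(1),\mathcal P(2),\mathcal P(4),\dots$, each started from the stored Jacobian, until one of them returns a vector $s^k$. Every oracle call in these runs increases the counter by one. As soon as the counter reaches $p$, abandon the runs and refresh.

This rule always ends with an admissible $s^k$. It also provides $J(x^k)s^k$, so evaluating $m_k(d_k)$ requires no call.

## 5 How Good Is the Step?

From now on, $\bar L:=\max\{L,\nu\}$.

**Proposition 5.1.** *Under Assumptions 1 and 3, every step satisfies*

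$$m_k(0)-m_k(d_k)\ge\frac{\omega_\nu(x^k)}8\min\Big\{\frac{\omega_\nu(x^k)}\nu,\Delta_k\Big\},\tag{7}$$

$$m_k(0)-m_k(d_k)\ge\frac{\omega_\nu(x^k)}8\|d_k\|,\qquad 1-\rho_k\le\frac{8\bar L\Delta_k}{\omega_\nu(x^k)}.\tag{8}$$

*Proof.* Write $\omega_\nu=\omega_\nu(x^k)$. The function $\Psi$ is $1$-strongly convex with minimum $-\frac12\omega_\nu^2$, and it is nonpositive at $0$ and at $s^k$. Both points therefore lie within $\omega_\nu$ of its minimizer, so $\|s^k\|\le2\omega_\nu$. By Assumption 3 and convexity,

$$m_k(0)-m_k(d_k)\ge-\frac{\Psi(\tau_ks^k)}\nu\ge\frac{\tau_k\omega_\nu^2}{4\nu}.$$

Now $\tau_k\ge\min\{1,\nu\Delta_k/(2\omega_\nu)\}$ gives (7), and $\|d_k\|\le2\tau_k\omega_\nu/\nu$ gives the first part of (8). The second part follows from the first, because $\phi(x^k+d_k)-m_k(d_k)\le\frac12(L+\nu)\|d_k\|^2$. □

**Remark 5.1.** Since $\omega_\nu\ge\omega$, inequality (7) implies the sufficient reduction condition [1, Assumption 1]. Our algorithm is therefore an instance of the one in [1].

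## 6 Convergence to Critical Points and Its Cost

**Proposition 6.1.** *Let Assumptions 1 and 3 hold. If $\omega_\nu(x^k)>\delta>0$ for $k_0\le k<k_1$, then*

$$\Delta_k\ge\min\Big\{\Delta_{k_0},\frac{\gamma_1(1-\eta_2)\delta}{8\bar L}\Big\}\qquad(k_0\le k\le k_1).$$

*Proof.* By (8), the radius does not decrease when $\Delta_k\le(1-\eta_2)\delta/(8\bar L)$. In every case $\Delta_{k+1}\ge\gamma_1\Delta_k$. The claim follows by induction. □

We can now prove the main result. Part i) follows the classical pattern of [1, 2, 10]. The new content is that it is obtained at the cost stated in part ii).

**Theorem 6.1.** *Let Assumptions 1, 2 and 3 hold.*

*i) $\lim_{k\to\infty}\omega_\nu(x^k)=0$. In particular $\omega(x^k)\to0$, and every accumulation point is Clarke critical for $\phi$ and Pareto critical for $F$.*

*ii) If $\varepsilon\le\bar L\Delta_0$, the algorithm produces an iterate with $\omega_\nu(x^k)\le\varepsilon$ after at most*

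$$p+C\Big[(p\ell)^{2/5}\,\frac{\bar L\Gamma}{\varepsilon^2}+1+\ln\frac{\bar L\Delta_0}\varepsilon\Big]$$

*oracle calls, where $C$ depends only on $\eta_1,\eta_2,\gamma_1,\gamma_2,\gamma_3$.*

*Proof.* i) We may assume that the algorithm does not stop. Fix $\delta>0$, and suppose that $\omega_\nu(x^k)>\delta$ for all large $k$. By Proposition 6.1 the radii stay away from zero, so infinitely many iterations are successful. By (7), all but finitely many of them decrease $\phi$ by at least a fixed positive amount. This contradicts Assumption 2.

Thus for each $k$ there is a first index $k'\ge k$ with $\omega_\nu(x^{k'})\le\delta$. By (8),

$$\|x^k-x^{k'}\|\le\frac8{\eta_1\delta}\big(\phi(x^k)-\phi(x^{k'})\big).$$

The right-hand side tends to zero, because $\phi(x^k)$ converges. Lemma 2.1 iii) gives $\limsup_k\omega_\nu(x^k)\le\delta$. As $\delta$ is arbitrary, the limit is zero. The other assertions follow from Lemma 2.1 i).

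ii) Put $\bar N=\bar L\Gamma/\varepsilon^2$, and consider the iterations before the first index with $\omega_\nu(x^k)\le\varepsilon$. By Proposition 6.1, up to and including that index,

$$\Delta_k\ge\Delta_{\min}:=\frac{\gamma_1(1-\eta_2)\varepsilon}{8\bar L}.$$

Let $n_s$ be the number of successful iterations and $r$ the total length of their steps. From (7) and (8),

$$n_s\le\frac{64\bar N}{\eta_1\gamma_1(1-\eta_2)},\qquad\frac{Lr}\varepsilon\le\frac{8\bar N}{\eta_1}.\tag{9}$$

The number $n_u$ of unsuccessful iterations satisfies $\Delta_{\min}\le\Delta_0\gamma_3^{n_s}\gamma_2^{n_u}$. Hence the $n_s+n_u$ calls made in Step 3 fit within the asserted bound.

It remains to count the calls in Step 2. Divide the step calculations at new iterates into *epochs*. An epoch begins after a refresh and ends with the next one; the last epoch may be incomplete. Let epoch $j$ contain $n_j\ge1$ new iterates, reached by steps of total length $r_j$, and put

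$$t_j=n_j+Lr_j/\varepsilon\ge1 .$$

During this epoch, each row of the stored Jacobian has error at most $Lr_j\le\varepsilon t_j$. By Proposition 4.1, the doubling never goes beyond $M=24(\ell t_j)^{2/3}$. So the runs at one iterate make at most $2\cdot19\cdot24\,(\ell t_j)^{2/3}=912(\ell t_j)^{2/3}$ calls.

The number $c_j$ of calls made by all runs of the epoch is also at most $p$. Therefore

$$c_j\le\min\{p,\ 912\,\ell^{2/3}t_j^{5/3}\}\le p^{2/5}\big(912\,\ell^{2/3}t_j^{5/3}\big)^{3/5}\le60\,(p\ell)^{2/5}t_j .$$

A refresh that ends epoch $j$ costs $p=c_j$ calls. Including the first refresh, Step 2 thus makes at most $p+120(p\ell)^{2/5}\sum_jt_j$ calls. Finally, $\sum_jt_j\le n_s+Lr/\varepsilon$, which is bounded in (9). □

## 7 Can the Exponent 2/5 Be Improved?

We show that it cannot for deterministic algorithms. Such an algorithm chooses each oracle call as a function of the previous answers. We regard its output as its last query point.

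The proof uses a resisting oracle that reveals one direction per call, as in [6]. Between consecutive nonconvex stages we insert a linear chain, a device used for minimax problems in [23]. The chain has the telescoping form of [17].

### Vectors that escape the queries

The determinant argument in the next proof is of the kind used in online row sampling [24].

**Lemma 7.1.** *Let $7m\ell\le p$. There is a rule that chooses $\xi^1,\dots,\xi^m\in[-1,1]^p$, with $\xi^j$ depending only on arbitrary given vectors $\lambda^1,\dots,\lambda^{j-1}\in\mathbb R^p$, such that:*

*i) $\xi^j$ is orthogonal to $\lambda^1,\dots,\lambda^{j-1}$;*

*ii) $\sum_j(\xi^j_i)^2\le2$ for every $i\in I$;*

*iii) each $\xi^j$ has a* pivot, *that is, an index at which it equals $1$ and all the other vectors vanish.*

*Proof.* We maintain an increasing subspace $V\subset\mathbb R^p$ and an increasing set $\mathcal I\subset I$, initially $\{0\}$ and $\emptyset$, such that

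$$|u_i|\le\|u_{\mathcal I}\|\qquad(u\in V,\ i\in I).\tag{10}$$

Here $u_{\mathcal I}$ is the restriction of $u$ to $\mathcal I$.

To choose $\xi^j$, take $i\notin\mathcal I$. By (10), $u_{\mathcal I}\mapsto u_i$ is a well-defined linear functional of norm at most one. So there is $\xi^j\perp V$, supported on $\mathcal I\cup\{i\}$, with $\xi^j_i=1$ and $\|\xi^j_{\mathcal I}\|\le1$. Add $i$ to $\mathcal I$.

Call $\sum_{j'\le j}(\xi^{j'}_l)^2$ the *load* of the index $l$. Add to $V$ the vector $\lambda^j$ and the coordinate vector of every index whose load has reached $1$. This includes $i$. All later vectors vanish at these indices, and all earlier ones vanish at $i$, so i)–iii) hold. The total load is at most $2j$, and hence $\dim V\le3j$.

It remains to restore (10) after each increase of $\dim V$ by one, without exhausting $I$. Take a basis of $V$. Let $\Theta\in\,]0,1]$ be the Gram determinant of its restriction to $\mathcal I$, divided by its full Gram determinant. This ratio does not depend on the basis, and we put $\Theta=1$ for $V=\{0\}$. By the matrix determinant lemma, adding a new index $i$ to $\mathcal I$ multiplies $\Theta$ by $1+\max_{u\in V\setminus\{0\}}u_i^2/\|u_{\mathcal I}\|^2$. In particular, adding an index that violates (10) at least doubles $\Theta$.

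Suppose that (10) holds and that $r\notin V$ is to be added to $V$. After subtracting an element of $V$, we may assume that $r_{\mathcal I}\perp u_{\mathcal I}$ for all $u\in V$. Let $i$ maximize $|r_i|$ and put $\mathcal I'=\mathcal I\cup\{i\}$. We claim that

$$\|(r-u)_{\mathcal I'}\|^2\ge r_i^2/2\qquad(u\in V).$$

If $i\in\mathcal I$, this follows from orthogonality. Otherwise, by orthogonality and (10), the left-hand side is at least $u_i^2+(r_i-u_i)^2$.

Also $\operatorname{dist}(r,V)^2\le pr_i^2$. So passing to $V+\mathbb Rr$ and $\mathcal I'$ divides $\Theta$ by at most $2p$. We then add violating indices until (10) holds again.

Since $\Theta\le1$, at most $3j\log_2(2p)$ violating indices are added in the first $j$ rounds. Hence $|\mathcal I|\le j(4+3\log_2(2p))\le7j\ell$, which is less than $p$ for $j<m$. □

### A family of hard problems

Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ for $\|u\|\le\frac14$ and to $0$ for $\|u\|\ge\frac13$. We use the same profile in every dimension, so that $\|\nabla\chi\|,\|\nabla^2\chi\|\le c_\chi$ for an absolute constant $c_\chi\ge1$. Put $\sigma=2^{-10}/c_\chi$ and $\varepsilon_0=\sigma/20$.

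Let $T,K\ge1$ be integers and $b=\lceil3K^{3/2}/\sigma\rceil$. The variables are $v=(v_t)$ and $y=(y_{t,j})$, with $1\le t\le T$ and $1\le j\le K$. We call $t$ a *stage*. *Cycle* $c$ consists of the stages with $(c-1)b<t\le cb$. Each stage has vectors $\xi^{t,0},\dots,\xi^{t,K}\in[-1,1]^p$. We require the vectors of each cycle, taken together, to satisfy ii) and iii) of Lemma 7.1.

The objectives are built from three parts.

*The separable part.* Put $h_t=b$ if $b$ divides $t$, and $h_t=1$ otherwise. Let $\mathcal V=\prod_t\{0,h_t\}$ and

$$f(v)=\sum_tU_t(v_t),\qquad U_t(0)=0,\qquad U_t'(u)=-\min\{|u|,1,h_t-u\}.$$

Then $\nabla f$ is $1$-Lipschitz, $f\ge-\sum_th_t\ge-2T$, and

$$\|\nabla f(v)\|\ge\min\{1,\operatorname{dist}(v,\mathcal V)\},\qquad U_t'(u)\le0\ \text{ for }u\le h_t.\tag{11}$$

*The local part.* Let $Q_t=(h_1,\dots,h_{t-1},0,\dots,0)$ for $1\le t\le T+1$. Let $\mathcal V'$ be the set of the other points of $\mathcal V$. For $Q\in\mathcal V'$, let $t(Q)$ be the index of its first zero coordinate. Define

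$$P(v)=\sigma\sum_{t=1}^T\chi(v-Q_t)\big(\xi^{t,0}-v_t\,\xi^{t,K}\big)-\sigma\sum_{Q\in\mathcal V'}\chi(v-Q)\,v_{t(Q)}\mathbf 1 .$$

The summands have disjoint supports. Hence $|P_i|\le2\sigma$, $\|\nabla P_i\|\le3c_\chi\sigma$ and $\|\nabla^2P_i\|\le4c_\chi\sigma$.

*The linear chains.* Define the linear forms

$$r_{t,0}=-\sqrt K\,y_{t,1},\qquad r_{t,j}=K^{3/2}(y_{t,j}-y_{t,j+1})\ \ (0<j<K),\qquad r_{t,K}=\sqrt K\,y_{t,K}.$$

They satisfy

$$r_{t,0}+\frac1K\sum_{0<j<K}r_{t,j}+r_{t,K}=0 .\tag{12}$$

Put $A^cy=\sum r_{t,j}(y)\,\xi^{t,j}$, where the sum runs over the stages of cycle $c$ and over $0\le j\le K$. By Lemma 7.1 ii), the rows of $A^c$ have norm at most $2\sqrt2K^{3/2}\le\sigma b$.

Let $v^\sharp=(v_b,v_{2b},\dots)$, which is empty if $T<b$. Let $o_c$ be the vector of the same length with $c-1$ leading ones, followed by zeros. Define

$$W(v,y)=\sum_ca_c(v,y)\,A^cy,\qquad a_c(v,y)=\chi\big(v^\sharp/b-o_c,\ y/b\big).$$

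The functions $a_c$ have disjoint supports, on which $\|y\|\le b/3$. Also $\|\nabla a_c\|\le c_\chi/b$ and $\|\nabla^2a_c\|\le c_\chi/b^2$. Hence $\|\nabla^2W_i\|\le3c_\chi\sigma$. The entry of $A^cy$ at the pivot of $\xi^{t,j}$ is $r_{t,j}$, so (12) shows that $\max_iW_i\ge0$.

Finally, put

$$F_i^0(v,y)=f(v)+\tfrac12\|y\|^2+P_i(v)+W_i(v,y).$$

Each $F^0_i$ is bounded below and has a $2$-Lipschitz gradient. Moreover, $\phi^0=\max_iF_i^0$ satisfies $\phi^0(0)-\inf\phi^0\le2T+4\sigma\le3T$.

**Lemma 7.2.** *If $\omega_2(v,y)\le\varepsilon_0$ for $F^0$, then $v_T\ge7/8$.*

*Proof.* Let $\lambda$ attain (1), and let $\zeta$ be the gradient of $\langle\lambda,F^0\rangle$ at $x=(v,y)$. Then

$$\|\zeta\|\le\varepsilon_0,\qquad\langle\lambda,P+W\rangle\ge\max_i(P+W)_i-\varepsilon_0^2 .\tag{13}$$

In particular, $\langle\lambda,W\rangle\ge-5\sigma$. The inner product of $\zeta$ with $(0,y)$ gives

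$$\varepsilon_0\|y\|\ge\|y\|^2+\langle\lambda,W\rangle-c_\chi\sigma\|y\|^2 .$$

Using $\varepsilon_0\|y\|\le\frac14\|y\|^2+\varepsilon_0^2$, we get $\|y\|^2\le12\sigma$, so $\|y\|\le1/8$.

The $v$-part of $\zeta$ now gives $\|\nabla f(v)\|\le\varepsilon_0+4c_\chi\sigma\le1/8$. By (11), $\|v-Q\|\le1/8$ for some $Q\in\mathcal V$. Consequently every cutoff function in $P$ and $W$ is identically $0$ or identically $1$ near $x$.

If $Q\in\mathcal V'$, the component of $\zeta$ along $v_{t(Q)}$ is at most $-\sigma$, by (11). This contradicts (13).

Suppose that $Q=Q_t$, where $t\le T$ belongs to cycle $c$. Near $x$, the map $P+W$ equals the affine map

$$Y(v,y)=\sigma(\xi^{t,0}-v_t\xi^{t,K})+A^cy .$$

Its entries at the pivots of stage $t$ are $\sigma+r_{t,0}$, the $r_{t,j}$ with $0<j<K$, and $r_{t,K}-\sigma v_t$. By (12),

$$\max_iY_i(x)\ge\sigma(1-v_t)/3\ge\sigma/4 .$$

Let $y^*$ have the entries $y^*_{t,j}=\sigma/\sqrt K$ in stage $t$ and zeros elsewhere. Obtain $x^*$ from $x$ by replacing $v_t$ by $1$ and $y$ by $y^*$. Then $Y(x^*)=0$, $\|y^*\|=\sigma$ and $\|x^*-x\|\le2$. By (11) and (13),

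$$-2\varepsilon_0\le\langle\zeta,x^*-x\rangle=U_t'(v_t)(1-v_t)+\langle y,y^*-y\rangle-\langle\lambda,Y(x)\rangle\le\frac{\sigma^2}4-\frac\sigma4+\varepsilon_0^2 .$$

This is false for $\varepsilon_0=\sigma/20$. Hence $Q=Q_{T+1}$, and $v_T\ge h_T-1/8$. □

**Lemma 7.3.** *Suppose that $7\ell(K+1)\min\{T,b\}\le p$ and $n\ge3T(K+1)$. For every deterministic algorithm there are vectors $\xi^{t,j}$ as above and a matrix $O$ with orthonormal columns with the following property. On the problem $x\mapsto F^0(O^Tx)$, the coordinate $v_T$ is zero at the first $T(K+1)$ query points.*

*Proof.* Label the calls by the pairs $(t,j)$, $0\le j\le K$, in lexicographic order. Assign to call $(t,j)$ the variable $y_{t,j+1}$ if $j<K$, and the variable $v_t$ if $j=K$.

When call $(t,j)$ is made, with arguments $(x,\lambda,d)$, we fix two objects.

- We choose $\xi^{t,j}$ by Lemma 7.1, which is restarted in each cycle and receives the weight vectors of the earlier calls of that cycle.
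- We choose the column of $O$ for the assigned variable. It is a unit vector orthogonal to the earlier columns and to all points and directions queried so far, including $x$ and $d$.

Whatever the later choices are, $O^Tx$ and $O^Td$ lie in the subspace $\mathcal Z$ on which the assigned variable and all later variables vanish. We must check that the answer to the call does not depend on the later choices.

Consider a term of $P$ or $W$ that contains a vector $\xi$ not yet chosen. If its cutoff is $\chi(v-Q_{t'})$ with $t'>t$, or $a_{c'}$ for a later cycle $c'$, then the term vanishes near $O^Tx$. Otherwise $\xi$ belongs to the current cycle, and it multiplies a scalar function that vanishes on $\mathcal Z$. Such a term contributes nothing to the value or to the directional derivative. It contributes nothing to the weighted gradient either, because $\xi$ will be orthogonal to $\lambda$.

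In all remaining terms, the partial derivatives at $O^Tx$ with respect to the variables after the assigned one are zero. This holds for $f$ and $\frac12\|y\|^2$, since $U_{t'}'(0)=0$. It holds for the cutoffs, since they are radial and those not vanishing near $O^Tx$ have centers with zeros in these variables. It holds for the linear factors of the chosen vectors $\xi$, which contain no later variable. Finally, a point $Q\in\mathcal V'$ whose cutoff does not vanish near $O^Tx$ has $t(Q)<t$.

The answer is therefore determined by the objects already fixed, and it agrees with the final problem. Since $v_T$ is assigned to the last call, it vanishes at every query point. □

**Theorem 7.1.** *There are absolute constants $c_0,p_0,N_0>0$ with the following property. Let $p\ge p_0$ and $L,\Gamma,\varepsilon>0$, with $N=L\Gamma/\varepsilon^2\ge N_0$. Let $n$ be sufficiently large in terms of $p$ and $N$. For every deterministic algorithm there is $F:\mathbb R^n\to\mathbb R^p$, satisfying Assumption 1 and $\phi(0)-\inf\phi\le\Gamma$, such that none of the first*

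$$c_0\Big[\frac p\ell+\Big(\frac p\ell\Big)^{2/5}N\Big]$$

*query points lies within distance $\varepsilon/L$ of a point with $\omega_L\le\varepsilon$.*

*Proof.* Put $\theta=2\varepsilon/(\varepsilon_0L)$ and

$$F(x)=\tfrac12L\theta^2\,F^0(O^Tx/\theta).$$

This function satisfies Assumption 1, and $\phi(0)-\inf\phi\le6T\varepsilon^2/(\varepsilon_0^2L)$. Its measure $\omega_L(x)$ equals $\varepsilon/\varepsilon_0$ times the measure $\omega_2$ of $F^0$ at $O^Tx/\theta$.

Let $m=\lfloor p/(7\ell)\rfloor$. Suppose that $T\le\varepsilon_0^2N/6$ and $(K+1)\min\{T,b\}\le m$, and apply Lemma 7.3 to the correspondingly rescaled algorithm. By Lemma 7.2, the first $T(K+1)$ query points are at distance at least $7\theta/8>\varepsilon/L$ from every point with $\omega_L\le\varepsilon$.

For $p_0$ and $N_0$ large enough, both of the following choices are allowed:

$$T=1,\quad K=m-1;\qquad\text{or}\qquad T=\lfloor\varepsilon_0^2N/6\rfloor,\quad K=\lfloor(\sigma m/8)^{2/5}\rfloor .$$

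For the second one, note that $(K+1)b\le8K^{5/2}/\sigma\le m$. The choice with the larger value of $T(K+1)$ proves the theorem. □

**Remark 7.1.** Take $\nu=L$ and $\Delta_0=\varepsilon/L$ in Theorem 6.1. The upper bound becomes $p+O((p\ell)^{2/5}N)$, which exceeds the lower bound by a factor $O(\ell)$. The terms containing $N$ differ by a factor $O(\ell^{4/5})$.

## 8 Concluding Remarks

With a new step calculation, the trust-region method of [1] drives to zero a criticality measure for $\phi$ that dominates the Pareto marginal function. Under Assumptions 1–3, the factor multiplying $\varepsilon^{-2}$ in its evaluation bound falls from $p$ to $(p\ell)^{2/5}$. The exponent $2/5$ is optimal for deterministic algorithms in large dimension.

These results concern oracle calls. The auxiliary convex problems built from the stored matrix are assumed to be solved exactly, their arithmetic cost is not counted, and the constants have not been optimized. The lower bound concerns criticality of $\phi$, not the weaker requirement $\omega\le\varepsilon$. We leave open the exact power of the logarithm and whether randomization can lower the exponent.
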